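# Fast evaluation of exponential sums with nonlinear complex phases and algebraic singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods sum singular kernels, and butterfly schemes sum oscillatory ones. We give one algorithm for all kernels $a\,\mathrm e^{\Phi}$ of two real or two complex arguments that are analytic off an algebraic curve and for which $a$ and $\Phi_{xy}$ are algebraic. The phase $\Phi$ may be nonlinear and complex. The error in each of $N$ sums of length $N$ is at most $\varepsilon$ times the sum of the moduli of its terms. The cost is $N+\iint|\operatorname{Im}\Phi_{xy}|$ for nodes in the unit interval and $N+\sup|\Phi_{xy}|$ for nodes in the complex unit square. These bounds count arithmetic operations and kernel evaluations. They omit a factor polynomial in the algebraic degree and in the logarithms of $N$, $1/\varepsilon$, the inverse node separation, and $|\Phi_{xy}|$ at the nodes. We also obtain fast transforms for the solutions of $u''=Vu$ with real rational $V$, and for analytic phases with nondegenerate real part at quasi-uniform nodes in any fixed dimension.

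**Key words.** integral transforms, butterfly algorithm, hierarchical matrices, complex phase, special functions, componentwise accuracy.

**AMS subject classifications.** 65T50, 65R10, 65D05, 65Y20, 30E10.

## 1. Introduction

Fast algorithms for the sums
$$f(x_j)=\sum_k \hat f_k\,\kappa(x_j,y_k) \tag{1.1}$$
are usually designed for one type of kernel. Multipole methods and hierarchical matrices [10, 12] treat kernels with a diagonal singularity, and Rokhlin [22] treats the Laplace kernel. Nonequispaced FFTs [9] and butterfly schemes [18, 8, 5] treat oscillatory kernels. Further methods exist for polynomial conversions [1, 24] and for families of special functions [21, 25, 6, 3].

Kunis and Melzer [16] combined hierarchical and Fourier techniques. They evaluate polynomials in the unit disk through the Hadamard product of a Laplace matrix and a Fourier matrix; see also [2]. They extend the Laplace part to asymptotically smooth kernels with singularities on the axes, and they indicate how to treat complex nodes and exponents on suitable contours. This leads to a general question. Which kernels that oscillate, grow and have singularities at the same time admit a fast transform, and which of these features determine its cost?

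We consider kernels $\kappa=a\,\mathrm e^\Phi$ that are analytic off an algebraic curve and for which $a$ and $m=\Phi_{xy}$ are algebraic. Such a kernel can vary over many orders of magnitude, so we require the componentwise estimate
$$|\tilde f_j-f(x_j)|\le\varepsilon\sum_k|\hat f_k\,\kappa(x_j,y_k)|\qquad\text{for all }j. \tag{1.2}$$
This is the type of guarantee that direct floating point summation gives. Our costs count arithmetic operations and evaluations of $\kappa$ and $m$. They omit powers of the degree and of the logarithms listed in (2.1).

- On the unit interval the cost is $N+\iint|\operatorname{Im}m|$ (Theorem 5.1). Singularities, degenerate points of the phase, growth and decay enter only through the omitted factor.
- In the complex unit square the cost is $N+\sup|m|$. If the terms are holomorphic on a larger disk and their upper envelope does not dip sharply at a node, then $\sup|m|$ can be replaced by the Riesz mass of that envelope (Theorem 5.4).
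- In any fixed dimension, let $\Phi$ be a fixed analytic phase whose real part has an invertible mixed Hessian. At quasi-uniform nodes, the kernel $\mathrm e^{R\Phi}$ costs $N$, and $R$ enters only through $\log R$ (Theorem 5.6).
- Sums of solutions of $u''=V(x,y_k)u$ with real rational $V$ cost $N$ plus the integral of the largest local frequency. Turning points are allowed, the size of $V$ enters logarithmically, and the error is relative to $|u|+|u'|$ (Theorem 6.1).

The proof has two main parts. The first is a block partition adapted to an arbitrary algebraic curve. It generalizes the well-separated pairs of [7] and is close in spirit to the complex cells of [4]. The second is a butterfly scheme from which all negligible interactions are removed, together with a count of those that remain.

Discarding small terms is an established idea. Imbach and Moroz [15] use it to obtain (1.2) for polynomials. It also underlies fast algorithms for real bilinear phases [11, 14] and Schmitzer's multiscale method for entropic transport [23]. To our knowledge, the bounds above are new for nonlinear complex phases and general algebraic singularities. We have not optimized the logarithmic factors, and we report no numerical experiments.

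## 2. Preliminaries

Let $U=[0,1]$ in the *real case* and $U=[0,1]+\mathrm i[0,1]$ in the *complex case*. Analytic means real analytic or holomorphic, respectively. A *box* $A$ is a dyadic subinterval or subsquare of $U$, and $|A|$ is its side length. Nodes on common boundaries are assigned consistently to one box per level.

For $\rho\ge1$, we write $\rho A$ for the closed disk in $\mathbb C$ with the same center as $A$ and radius $\rho|A|$. Every child $A'$ of $A$ satisfies $\rho A'\subset\rho A\subset3\rho A'$.

**Definition 2.1.** A kernel $\kappa:U\times U\to\mathbb C$ is of *algebraic type* with degree $D$ if there are nonzero polynomials $P(x,y)$ and $Q(x,y,t)$ of degree at most $D$, with $Q$ squarefree, such that the following holds on $\{P\neq0\}$:

1. $\kappa=a\,\mathrm e^\Phi$, where $a$ and $\mathrm e^\Phi$ are analytic and $\Phi$ need only be defined locally;
2. $Q(x,y,a)=Q(x,y,m)=0$, where $m:=\partial_x\partial_y\Phi$.

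The values of $\kappa$ on $\{P=0\}$ are arbitrary.

We are given $P$, $Q$, coefficients $\hat f_k\in\mathbb C$, an accuracy $\varepsilon\in(0,1)$, and two families of at most $N$ nodes $x_j,y_k\in U$. Let $L\ge2$ be an integer with
$$D\le L,\qquad N,\ \frac1\varepsilon,\ \frac1{|x_j-x_{j'}|},\ \frac1{|y_k-y_{k'}|},\ |m(x_j,y_k)|\ \le\ 2^L \tag{2.1}$$
for $j\ne j'$, for $k\ne k'$, and for $P(x_j,y_k)\neq0$, respectively.

We write $\tilde{\mathcal O}(M)$ for $\mathcal O(L^cM)$. Unless stated otherwise, $c$, the implied constants, and constants called $C$ are absolute. An *operation* is an arithmetic operation, a comparison, or an evaluation of an elementary function, of $\kappa$, or of $m$.

Let $\mathcal I^A$ denote interpolation at $q$ Chebyshev nodes in each real direction of $A$. Its norm is at most $\Lambda:=(1+\frac2\pi\log q)^2$. For $g$ holomorphic on $20A$, the usual remainder formula and Cauchy's estimate give
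$$\|g-\mathcal I^Ag\|_{C(A)}\le4\Lambda\,2^{-q}\|g\|_{C(20A)}. \tag{2.2}$$

Finally, let $\sigma\ge2$ and let $p$ be a polynomial of degree at most $E$ without zeros in $|w-w_0|\le\sigma r$. Splitting $p$ into linear factors shows
$$\Big|\log\frac{p(w)}{p(w_0)}\Big|\le\frac{2E}\sigma\qquad\text{for }|w-w_0|\le r. \tag{2.3}$$

## 3. A hierarchical partition for algebraic singularities

Let $P\neq0$ be any bivariate polynomial of degree at most $E$, and let $K\ge1$. Set $\sigma:=16(E+1)^2$ and $\rho:=\sigma K$. The *test points* of a disk are $E+1$ equispaced points on its boundary.

**Lemma 3.1.** Let $A$ be a box and $\Delta$ a closed disk. Suppose that $P(\cdot,\omega)$ has no zero in $\rho A$ for every test point $\omega$ of $\Delta$. Suppose also that, for some $x\in KA$, the polynomial $P(x,\cdot)$ has no zero in the concentric $\sigma$-fold enlargement of $\Delta$. Then $P$ has no zero in $KA\times\Delta$.

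*Proof.* Let $\xi$ and $\eta$ be the centers of $A$ and $\Delta$, and let $z\in KA$. We apply (2.3) along $(x,\eta)\to(x,\omega)\to(\xi,\omega)\to(z,\omega)$ and obtain
$$\Big|\frac{P(z,\omega)}{P(x,\eta)}-1\Big|\le \mathrm e^{6E/\sigma}-1\le\frac{12E}\sigma<\frac1{E+1}.$$
The Lagrange polynomials of the test points are $\frac1{E+1}\sum_{i=0}^E\big(\frac{w-\eta}{\omega-\eta}\big)^i$, and they are bounded by one on $\Delta$. Hence $|P(z,w)/P(x,\eta)-1|<1$ for $w\in\Delta$. ∎

**Theorem 3.2.** Let $E,K=\tilde{\mathcal O}(1)$, and let the nodes be separated as in (2.1). In $\tilde{\mathcal O}(N)$ operations, the index pairs $(j,k)$ can be partitioned into $\tilde{\mathcal O}(N)$ single pairs and nonempty blocks $X_\beta\times Y_\beta$. The nodes of block $\beta$ lie in boxes $A_\beta$ and $B_\beta$ with the following properties:

1. $P$ has no zero in $KA_\beta\times KB_\beta$;
2. every point of $\mathbb C$ lies in $KA_\beta\cup B_\beta$ for only $\tilde{\mathcal O}(1)$ blocks $\beta$.

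In particular, $N_\beta:=\#X_\beta+\#Y_\beta$ satisfies $\sum_\beta N_\beta=\tilde{\mathcal O}(N)$.

*Proof.* For a finite set $Z\subset\mathbb C$, let $\mathcal W(Z)$ consist of the maximal boxes $A$ of level at most $L+1$ with $\rho A\cap Z=\emptyset$. On each level only $\mathcal O(\rho^2\#Z)$ boxes violate this condition. A box of level $L+1$ contains at most one node of each family. So if $\#Z=\tilde{\mathcal O}(1)$, then $\mathcal W(Z)$ has $\tilde{\mathcal O}(1)$ elements and covers all but $\tilde{\mathcal O}(1)$ nodes. If $Z$ is the zero set of a given polynomial, we find $\mathcal W(Z)$ from the top down by the Schur–Cohn test for zeros in a disk [13, §6.8].

At most $E$ nodes have $P(x_j,\cdot)\equiv0$, and we split their rows into single pairs. For the other nodes, let $Z_j$ be the zero set of $P(x_j,\cdot)$. For a box $B$, let $Z_B$ collect the zeros of all nonzero polynomials $P(\cdot,\omega)$, where $\omega$ is a test point of $KB$ or of $3\rho B$.

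For $B$ containing a node $y_k$ and for $A\in\mathcal W(Z_B)$, we form the block
$$\{j:x_j\in A,\ B\in\mathcal W(Z_j)\}\times\{k:y_k\in B\}$$
and keep it if it is nonempty. These blocks are disjoint. A pair is left over only if $\mathcal W(Z_j)$ misses $y_k$, or if $\mathcal W(Z_B)$ misses $x_j$ for one of the $L+2$ boxes $B\ni y_k$. This gives $\tilde{\mathcal O}(N)$ single pairs and the stated cost.

Property 1 is Lemma 3.1 with $\Delta=KB$ and $x=x_j$.

For property 2, recall that each box $B$ occurs in $\tilde{\mathcal O}(1)$ blocks. This settles the claim for the sets $B_\beta$. Now let $z\in KA_\beta$, $j\in X_\beta$, and $B=B_\beta\ne U$. By property 1, $P(z,\cdot)\not\equiv0$. Since $B$ is maximal, $P(x_j,\cdot)$ has a zero in $3\rho B$. If $P(z,\cdot)$ had no zero in $3\sigma\rho B$, then Lemma 3.1 with $\Delta=3\rho B$ and $x=z$ would contradict this. So $3\sigma\rho B$ contains one of the at most $E$ zeros of $P(z,\cdot)$. For fixed $z$, this leaves $\tilde{\mathcal O}(1)$ boxes $B$. ∎

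Now let $\kappa$ be of algebraic type, and write $Q=\sum_lQ_l(x,y)t^l$. Let $P^*$ be the product of $P$, the discriminant of $Q$ with respect to $t$, and all nonzero $Q_l$. This is a nonzero polynomial of degree $\mathcal O(D^2)$.

**Lemma 3.3.** There is $K\ge20$, polynomially bounded in $D$, with the following property. If $P^*$ has no zero in $KA\times KB$, then $a$ and $m$ extend holomorphically from $A\times B$ to $20A\times20B$. There they satisfy
$$|a-a_0|\le\tfrac14|a_0|,\qquad|m-m_0|\le\tfrac14|m_0|, \tag{3.1}$$
where $a_0$ and $m_0$ are the values at the center.

*Proof.* Set $M:=2D^2(2+\log D)$, $K':=20(1+10M)$, and $K:=4DK'$. On the simply connected set $KA\times KB$, the roots of $Q$ are finite and distinct, so they are holomorphic functions. By continuity, $t\in\{a,m\}$ agrees with one of them on $A\times B$.

If this root vanishes somewhere, then $Q_0\equiv0$. Since the roots are distinct, it then vanishes identically, and there is nothing to prove.

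Otherwise, we work on $K'A\times K'B$. By (2.3), each $\log|Q_l|$ with $Q_l\ne0$ differs from its central value by at most one. At every point, the largest of the terms $|Q_lt^l|$ is at most $D$ times the second largest. Therefore $\log|t|$ is always within $2+\log D$ of one of at most $D^2$ fixed numbers. Its range is connected and so has length at most $M$.

The Borel–Carathéodory inequality on complex lines through the center gives
$$|\log(t/t_0)|\le\frac{2M\cdot20}{K'-20}=\frac15\qquad\text{on }20A\times20B.$$
This implies (3.1). ∎

From now on we use the partition of Theorem 3.2 for $P^*$ and this $K$. We discard blocks with $a_0=0$, single pairs with $\kappa=0$, and nodes $y_k$ with $\hat f_k=0$.

## 4. A butterfly scheme with pruning

Consider boxes $A\subset A_\beta$ and $B\subset B_\beta$ with centers $\xi$ and $\eta$. For $y\in B$, the cross ratio
$$r(x):=\frac{\kappa(x,y)\,\kappa(\xi,\eta)}{\kappa(x,\eta)\,\kappa(\xi,y)}=\frac{a(x,y)\,a(\xi,\eta)}{a(x,\eta)\,a(\xi,y)}\exp\int_\xi^x\!\!\int_\eta^ym$$
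extends holomorphically to $20A$. By (3.1),
$$|\log r(x)|\le2+25\,|m_0||A||B|\qquad\text{for }x\in20A. \tag{4.1}$$

We use a sequence of butterfly graphs. The coarser ones serve only to find the part of the finest one that is needed.

**Definition 4.1.** Let $n_\beta:=\lceil\log_2\max(1,|m_0||A_\beta||B_\beta|)\rceil$, which is at most $L+1$. For $s=0,\dots,L+1$, the directed graph $G_s$ has sources $y_k$, sinks $x_j$, and an edge $y_k\to x_j$ for every single pair.

Each block $\beta$ has depth $n:=\max(n_\beta-s,0)$ and contributes its own inner vertices. In layer $l=0,\dots,n$, these are the pairs $(A,B)$ of boxes in $A_\beta$ and $B_\beta$ with
$$|A|=2^{-l}|A_\beta|,\qquad|B|=2^{l-n}|B_\beta|.$$
Its edges are:

- from $y_k$, $k\in Y_\beta$, to the vertex in layer $0$ with $y_k\in B$;
- from $(A,B)$ in a layer $l<n$ to $(A',B')$, where $A'$ is a child of $A$ and $B'$ is the parent of $B$;
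- from the vertex in layer $n$ with $x_j\in A$ to $x_j$, for $j\in X_\beta$.

Every nonzero term $(j,k)$ of (1.1) has exactly one path from $y_k$ to $x_j$. All vertices on it satisfy $x_j\in A$ and $y_k\in B$. Moreover,
$$|m_0||A||B|\le2^s,\qquad\text{and}\qquad|m_0||A||B|>2^{s-1}\quad\text{if }n\ge1. \tag{4.2}$$

We define the *envelope* and the *gap* by
$$\varphi(x):=\max_k\log|\hat f_k\kappa(x,y_k)|,\qquad\gamma_{jk}:=\varphi(x_j)-\log|\hat f_k\kappa(x_j,y_k)|\ge0.$$
An inner vertex is *$T$-relevant* if it lies on the path of a pair with $\gamma_{jk}\le T$. Set $T_s:=27(L+2)2^s$, and let $M_s$ be the number of $5T_s$-relevant vertices of $G_s$.

**Lemma 4.2.** In $\tilde{\mathcal O}(N+\max_sM_s)$ operations, we can find sets $\mathcal V_s$ that contain all $T_s$-relevant vertices of $G_s$ and only $5T_s$-relevant ones.

*Proof.* Let $u:=\log|\kappa|$. We assign the *position* $x_j$ to the sink $x_j$, and the center of $A$ to the vertex $(A,B)$. An edge into a vertex with position $\xi'$ gets the weight
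$$\log|\hat f_k|+u(\xi',y_k)\qquad\text{or}\qquad u(\xi',\eta)-u(\xi,\eta),$$
according as it starts at the source $y_k$ or at an inner vertex with centers $\xi,\eta$.

On the path of $(j,k)$, replacing $\eta$ by $y_k$ changes a weight by at most $27\cdot2^s$, by (4.1) and (4.2). After this replacement the sum telescopes. Hence the weight $W_{jk}$ of the path satisfies
$$\big|W_{jk}-\log|\hat f_k\kappa(x_j,y_k)|\big|\le T_s.$$

Suppose we know a set of candidates that includes all $T_s$-relevant vertices. We work in the subgraph on the candidates, sources and sinks. A forward sweep computes the largest weight of a path from a source to each vertex. Call this number $\tilde\varphi_j$ at the sink $x_j$. The path of a maximal term is present, so $|\tilde\varphi_j-\varphi(x_j)|\le T_s$.

A backward sweep then gives, for every candidate, the minimum of $\tilde\varphi_j-W_{jk}$ over all paths through it. Let $\mathcal V_s$ consist of the candidates for which this minimum is at most $3T_s$. We have $|\tilde\varphi_j-W_{jk}-\gamma_{jk}|\le2T_s$, and every path with $\gamma_{jk}\le T_s$ is present. So $\mathcal V_s$ has both required properties.

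It remains to find the candidates, for $s=L+1,\dots,0$. In a block of depth zero we take its only vertex, and this covers $s=L+1$. In any other block, a $T_s$-relevant vertex arises from a vertex on the path of the same pair in $G_{s+1}$ by replacing one of the two boxes with a child. That vertex belongs to $\mathcal V_{s+1}$, so we take all such refinements of $\mathcal V_{s+1}$. The resulting subgraph has $\tilde{\mathcal O}(N+M_{s+1})$ edges. ∎

On the remaining graph we use the modulated interpolation of [8]. For $v=(A,B)$ with $B$ centered at $\eta$, let
$$\mathcal I_vg:=\kappa(\cdot,\eta)\;\mathcal I^A\big[g/\kappa(\cdot,\eta)\big].$$

> **Algorithm 1. Pruned butterfly summation**
>
> *Input:* $\kappa$, $P$, $Q$, nodes $x_j,y_k$, coefficients $\hat f_k$, accuracy $\varepsilon$.
> *Output:* values $\tilde f_j$ satisfying (1.2).
>
> 1. Compute the partition of Section 3.
> 2. Compute $\mathcal V_{L+1},\dots,\mathcal V_0$ as in Lemma 4.2. Delete all inner vertices of $G_0$ outside $\mathcal V_0$.
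> 3. For a source $v=y_k$, let $f_v:=\hat f_k\kappa(\cdot,y_k)$.
> 4. For $v=(A,B)\in\mathcal V_0$, layer by layer, set $f_v:=\mathcal I_v\sum_{v'\to v}f_{v'}$. Store $f_v$ by its values at the Chebyshev nodes of $A$.
> 5. Return $\tilde f_j:=\sum_{v\to x_j}f_v(x_j)$.

**Theorem 4.3.** With a suitable $q=\mathcal O(L^2)$, Algorithm 1 satisfies (1.2) and takes $\tilde{\mathcal O}(N+\max_sM_s)$ operations. The estimate persists if the coefficients of the linear maps in steps 3–5, and all operations that apply them, are rounded to $\tilde{\mathcal O}(1)$ significant bits with unrestricted exponents.

*Proof.* Each edge costs $\tilde{\mathcal O}(1)$ operations. A term whose path has lost a vertex has $\gamma_{jk}>T_0\ge\log(2N/\varepsilon)$. All such terms together contribute at most $\frac\varepsilon2\mathrm e^{\varphi(x_j)}$.

By linearity, a term with surviving path $v_0,\dots,v_n$, where $v_l=(A_l,B_l)$, is replaced by
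$$\hat f_k\,\big(\mathcal I_{v_n}\cdots\mathcal I_{v_0}\kappa(\cdot,y_k)\big)(x_j).$$
We use the norms $\|g\|_l:=\sup_{A_l}|g/\kappa(\cdot,y_k)|$, which decrease with $l$. From (4.1), (4.2) with $s=0$, and (2.2), we get
$$\|\mathcal I_{v_l}g\|_l\le C\Lambda\|g\|_l,\qquad\|\mathcal I_{v_l}\kappa(\cdot,y_k)-\kappa(\cdot,y_k)\|_l\le C\Lambda2^{-q}.$$
So the relative error of this term is at most $(L+2)(C\Lambda)^{L+2}2^{-q}\le\varepsilon/4$.

The first inequality also holds when all coefficients of $\mathcal I_{v_l}$ are replaced by their moduli. Hence $\tilde f_j$ is a sum of products whose moduli add up to at most $(C\Lambda)^{L+2}\sum_k|\hat f_k\kappa(x_j,y_k)|$. Each product is affected by $\tilde{\mathcal O}(N)$ roundings. Therefore $\tilde{\mathcal O}(1)$ bits keep the rounding error within the remaining quarter of (1.2). ∎

## 5. Evaluation on the real line and in the complex plane

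It remains to bound $M_s$. Blocks of depth zero contribute $\tilde{\mathcal O}(N)$ vertices in total. We fix $s$, a block $\beta$ of positive depth, and one of its at most $L+2$ layers. A pair $(j,k)$ of the block is called *relevant* if $\gamma_{jk}\le5T_s$, and so is every vertex on its path.

Let $\Psi(x,y):=\int_\xi^x\int_\eta^ym$ for any base point $(\xi,\eta)\in A_\beta\times B_\beta$. On the block, $\log|\kappa|$ is the sum of $\operatorname{Re}\Psi$, a function of $x$, a function of $y$, and $\log|a/a_0|\in[-\frac12,\frac12]$. Hence there are numbers $\phi_j,\psi_k$ such that $\phi_j+\psi_k-\operatorname{Re}\Psi(x_j,y_k)$ lies in $[\gamma_{jk},\gamma_{jk}+1]$. By (4.2), there is $\theta=\mathcal O(L)$ with
$$\phi_j+\psi_k-\operatorname{Re}\Psi(x_j,y_k)\ \begin{cases}\ge0&\text{for all pairs of the block},\\ \le\theta\,|m_0||A||B|&\text{for relevant pairs}.\end{cases} \tag{5.1}$$
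Here $|A|$ and $|B|$ are the side lengths in the chosen layer.

**Theorem 5.1.** In the real case, let $\kappa$ be of algebraic type and assume (2.1). Then Algorithm 1 achieves (1.2) in
$$\tilde{\mathcal O}(N+\Omega)\quad\text{operations},\qquad\Omega:=\iint_{[0,1]^2\setminus\{P=0\}}|\operatorname{Im}m|\,\mathrm dx\,\mathrm dy.$$

*Proof.* Suppose first that $|\operatorname{Re}m_0|<|m_0|/2$. Then $|\operatorname{Im}m|\ge|m_0|/2$ on the block by (3.1). The number of all vertices in the layer is
$$2^n\le2|m_0||A_\beta||B_\beta|\le4\iint_{A_\beta\times B_\beta}|\operatorname{Im}m|.$$

Otherwise we may assume $\operatorname{Re}m\ge|m_0|/4$, reversing the $y$-axis if necessary. For two relevant pairs $(j,k)$ and $(j',k')$, (5.1) gives
$$\int_{x_{j'}}^{x_j}\!\int_{y_{k'}}^{y_k}\operatorname{Re}m\ge-2\theta|m_0||A||B|.$$
Consequently,
$$(x_j-x_{j'})(y_k-y_{k'})\ge-8\theta|A||B|.$$

We number the intervals $A$ and $B$ from left to right. Then we group the relevant vertices by the residues of both numbers modulo $p:=\lceil\sqrt{8\theta}\rceil+2$. By the last inequality, no two vertices in one group are ordered oppositely in $A$ and $B$. So each group is a monotone chain, and every step along it enters a new nonempty interval. Thus the layer has at most $p^2N_\beta$ relevant vertices.

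Summing over layers and blocks with Theorem 3.2 gives $M_s=\tilde{\mathcal O}(N+\Omega)$. Theorem 4.3 completes the proof. ∎

**Example 5.2.** In each of the following cases, $L$ is subject to (2.1).

(a) We have $\Omega=0$ for $\mathrm e^{-Rxy}$, for the Bessel kernel $K_{1/2}(Rxy)$ of [16], and for every algebraic kernel. The same holds for $|p_1|^R\,\mathrm e^{p_2/p_3}$ with real $R$ and real polynomials $p_i(x,y)$. Each of these kernels may be cut off to a region described by polynomial inequalities.

(b) Let $\chi_1,\chi_2:[0,1]\to\mathbb R^3$ be nonconstant polynomial curves of degree at most $L$, which may cross or touch. Let $d:=|\chi_1(x)-\chi_2(y)|$, and consider the Helmholtz kernel $\mathrm e^{\zeta d}/d$ with $\zeta\in\mathbb C$, set to zero where $d=0$. The derivative $\partial_xd$ is bounded by $|\chi_1'(x)|$ and has $\mathcal O(L)$ monotone pieces in $y$. Hence $\Omega=\tilde{\mathcal O}(|\operatorname{Im}\zeta|\operatorname{length}\chi_1)$.

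(c) Consider a product of a fixed number of factors $\Gamma(\ell_i(x,y))^{\pm1}$ with real affine forms $\ell_i$, set to zero unless all $\ell_i>0$. Suppose that the coefficients of the forms are bounded by $2^L$ and that their positive values at the nodes are at least $2^{-L}$. Write $\Gamma(t)=\Gamma(t+p)/(t\cdots(t+p-1))$ and use $p$ terms of Stirling's series. This approximates $\log\Gamma$ on $t>0$ within $2^{-p}$ by a function whose second derivative is rational of degree $\mathcal O(p)$. With $p=\mathcal O(L)$, we obtain (1.2) in $\tilde{\mathcal O}(N)$ operations. This includes gamma quotients of the kind treated in [1, 24], and also exponentially graded matrices such as $\binom jk^2\binom{j+k}k^2$.

In the plane there is no ordering, and we replace the chain argument by a volume estimate. It uses Minty's device of adding a multiple of the identity to a monotone map [19], which was applied to nonlinear transport costs in [17].

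**Lemma 5.3.** Let $S(z,w)$ be a real $C^2$ function on a product of two convex subsets of the ball of radius $C_0$ in $\mathbb R^d$. Let its gradient and Hessian be bounded by $C_0$, and assume
$$|\nabla_zS(z,w)-\nabla_zS(z,w')|\ge|w-w'|/C_0.$$
Let $0<h\le g\le1$ and $\theta\ge1$. Suppose that $M$ points $(z_i,w_i)$ lie in distinct cells of the product of two grids with mesh widths $h$ and $g$. Suppose also that there are numbers $\phi_i,\psi_i$ with
$$S(z_i,w_{i'})\le\phi_i+\psi_{i'},\qquad S(z_i,w_i)\ge\phi_i+\psi_i-\theta hg\qquad\text{for all }i,i'.$$
Then $M\le C\theta^dh^{-d}$. If $d=2$ and the $z_i$ occupy $M'$ cells, then also
$$M\le C\theta^2\Big(M'+\frac1{hg}\Big).$$
The constant $C$ depends only on $d$ and $C_0$.

*Proof.* The function $z\mapsto S(z,w_i)-\psi_i+C_0|z|^2/2$ is convex. Let $\ell_i$ be its tangent affine function at $z_i$, and let $\zeta_i$ be the gradient of $\ell_i$. The assumptions give
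$$\ell_{i'}(z_i)\le\phi_i+C_0|z_i|^2/2\le\ell_i(z_i)+\theta hg.$$
For large $t$, the smooth convex function $F:=t^{-1}\log\sum_i\mathrm e^{t\ell_i}$ therefore satisfies $|\nabla F|\le C$ and
$$F(z)\ge\ell_i(z)\ge F(z_i)+\zeta_i\cdot(z-z_i)-2\theta hg\qquad\text{for all }z\in\mathbb R^d.$$

Set $\lambda:=g/h\ge1$. Fix an occupied $h$-cell $A$, and let $z_A$ be one of the points $z_i$ in it. For $z_i\in A$ and $|\zeta-\zeta_i|\le g$, let $z$ minimize
$$F(z)+\tfrac\lambda2|z-z_A|^2-\zeta\cdot z.$$
Comparison with the value at $z_i$ gives
$$\tfrac\lambda2|z-z_A|^2\le\tfrac\lambda2dh^2+2\theta hg+g|z-z_i|.$$
So $z$ lies in the ball $E_A$ of radius $C\sqrt\theta\,h$ around $z_A$. Also $\zeta=\nabla F(z)+\lambda(z-z_A)$. Thus the image of $E_A$ under this map contains the balls of radius $g$ around all $\zeta_i$ with $z_i\in A$.

These balls have bounded overlap. Indeed, $|\zeta_i-\zeta_{i'}|\le2g$ implies $|w_i-w_{i'}|\le Cg$, and the points $w_i$ in question lie in distinct $g$-cells. The balls $E_A$ overlap at most $C\theta^{d/2}$ times. With $E:=\bigcup_AE_A$, we obtain
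$$Mg^d\le C\theta^{d/2}\int_E\det(\nabla^2F+\lambda I).$$

The map $\nabla F+\lambda\,\mathrm{id}$ is injective and sends $E$ into a ball of radius $C\lambda\sqrt\theta$. So the integral is at most $C\lambda^d\theta^{d/2}$, which proves the first bound.

For $d=2$ we have $\det(\nabla^2F+\lambda I)\le\lambda\det(\nabla^2F+I)+\lambda^2$. The same argument, applied to $\nabla F+\mathrm{id}$, bounds the integral by $C\theta(\lambda+\lambda^2h^2M')$. This proves the second bound. ∎

**Theorem 5.4.** In the complex case, let $\kappa$ be of algebraic type and assume (2.1).

1. Algorithm 1 achieves (1.2) in $\tilde{\mathcal O}(N+\sup|m|)$ operations.
2. Suppose in addition that all $\kappa(\cdot,y_k)$ extend holomorphically to $\{|z|<10\}$, and that $\varphi(z)\le\varphi(x_j)+L$ whenever $|z-x_j|\le2^{-L}$. Let $\mu:=\frac1{2\pi}\Delta\varphi$ be the Riesz measure of the envelope. Then the algorithm takes $\tilde{\mathcal O}(N+\mu\{|z|<10\})$ operations.

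*Proof.* Let $\delta$ be the diameter of the set of nodes $y_k$ that occur in relevant pairs of the block. We claim that the number of relevant vertices in a layer is
$$\tilde{\mathcal O}\big(N_\beta+2^{-s}|m_0||A_\beta|\,\delta\big). \tag{5.2}$$
If $\delta\le|B|$, then only $\mathcal O(1)$ boxes $B$ occur, and the claim is clear.

Otherwise, we base $\Psi$ at the center $\xi$ of $A_\beta$ and at one of these nodes $\eta$. We set
$$S(z,w):=\frac{\operatorname{Re}\Psi(\xi+|A_\beta|z,\ \eta+\delta w)}{|m_0||A_\beta|\,\delta},\qquad h:=\frac{|A|}{|A_\beta|},\qquad g:=\frac{|B|}\delta.$$
By (3.1), $S$ is the real part of a holomorphic function bounded by $5$ on $|z|,|w|\le2$. So its derivatives are bounded on $|z|,|w|\le1$. Again by (3.1),
$$|\nabla_zS(z,w)-\nabla_zS(z,w')|\ge\tfrac34|w-w'|,$$
and the same holds with the variables exchanged.

Choose one relevant pair for each relevant vertex. By (5.1), Lemma 5.3 applies with $d=2$, after exchanging the variables if $h>g$. Since $1/(hg)\le2^{1-s}|m_0||A_\beta|\delta$ by (4.2), the claim (5.2) follows.

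For assertion 1, note that $\delta\le\sqrt2\,|B_\beta|$. Property 2 of Theorem 3.2 bounds the total area of the boxes, so
$$\sum_\beta|A_\beta||B_\beta|\le\sum_\beta\big(|A_\beta|^2+|B_\beta|^2\big)=\tilde{\mathcal O}(1).$$
Hence $M_s=\tilde{\mathcal O}(N+\sup|m|)$.

For assertion 2, let $T:=5T_s$ and $u_k:=\log|\hat f_k\kappa(\cdot,y_k)|$. Choose relevant pairs $(j,k)$ and $(j',k')$ with $|y_k-y_{k'}|=\delta$. We estimate the mean $J$ of $\varphi-u_k\ge0$ over the circle $|z-x_j|=8|A_\beta|$, which lies in $9A_\beta\subset\{|z|<10\}$.

Since $u_k$ is subharmonic, its mean is at least $u_k(x_j)\ge\varphi(x_j)-T$. For the mean of $\varphi$, we use the assumption up to radius $2^{-L}$ and Jensen's formula beyond it. This gives
$$J\le T+L+(L+3)\,\mu(9A_\beta).$$

For a lower bound, note that $u_{k'}(x_{j'})-u_k(x_{j'})\ge-T$. The cross ratio formula of Section 4 persists on $9A_\beta$ by analytic continuation. Therefore
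$$\varphi(z)-u_k(z)\ge u_{k'}(z)-u_k(z)\ge-T-2+\operatorname{Re}\int_{x_{j'}}^z\!\int_{y_k}^{y_{k'}}m.$$
On one third of the circle, $m_0(z-x_j)(y_{k'}-y_k)$ has its argument in $[-\frac\pi3,\frac\pi3]$. There, by (3.1), the last term is at least
$$\Big(4-\sqrt2-\frac{8+\sqrt2}4\Big)|m_0||A_\beta|\,\delta\ge\frac15|m_0||A_\beta|\,\delta.$$

Comparing the two estimates for $J$ yields $|m_0||A_\beta|\delta\le C\big(T+L\,\mu(9A_\beta)\big)$. We insert this into (5.2), use $2^{-s}T=\mathcal O(L)$, and sum with property 2 of Theorem 3.2. Theorem 4.3 now gives both assertions. ∎

**Example 5.5.** (a) Let $\Phi$ be any holomorphic function bounded by $2^L$ on $2U\times2U$, and suppose that we can evaluate it there. A polynomial interpolant of degree $\mathcal O(L)$ changes $\Phi$ and $m$ on $U\times U$ by at most $\varepsilon/4$. Our bounds are polynomial in the degree, so Theorem 5.1 and assertion 1 of Theorem 5.4 extend to $\mathrm e^\Phi$. No nondegeneracy condition is needed.

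(b) Let $\kappa=p(x,y)^R$ with a complex polynomial $p$ of degree at most $L$ and $R\in\mathbb N$. In general $m$ is unbounded, but its degree does not depend on $R$. Suppose that $R$, the coefficients of $p$, and all $1/|p(x_j,y_k)|$ are at most $2^L$ in modulus. Then assertion 2 applies with a constant multiple of $L$. The growth of $\varphi$ at infinity gives $\mu(\mathbb C)\le R\deg p$, so the cost is $\tilde{\mathcal O}(N+R)$.

The same scheme works in several variables when there are no singularities.

**Theorem 5.6.** Fix $d$ and a complex-valued real analytic function $\Phi$ on $[0,1]^d\times[0,1]^d$ with $\det\nabla_x\nabla_y\operatorname{Re}\Phi\ne0$ everywhere. Let $\kappa=\mathrm e^{R\Phi}$ with $R\ge1$, and let $N,R,1/\varepsilon\le2^L$.

If every cube of side $N^{-1/d}$ contains $\mathcal O(1)$ nodes, then (1.2) can be achieved in $\tilde{\mathcal O}(N)$ operations. For $d=2$ and arbitrary nodes, $\tilde{\mathcal O}(N+R)$ operations suffice. Here the constants and exponents depend on $d$ and $\Phi$.

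*Proof.* We use as blocks a constant number of pairs of small cubes. If they are small enough, $\Phi$ is holomorphic on the polydisks $20A_\beta\times20B_\beta$, and $S=\operatorname{Re}\Phi$ satisfies the assumptions of Lemma 5.3 in both variables. Estimate (4.1) holds with $m_0:=CR$. So Section 4 applies with $d$-fold tensor interpolation, after increasing $L$ by a constant.

Consider a layer of a block of positive depth. By symmetry, let its side lengths be $h\le g$. Dividing the gaps by $R$ shows that the relevant pairs satisfy the inequalities of Lemma 5.3 with $\theta=\mathcal O(L)$. For $d=2$, the second bound of the lemma gives $\tilde{\mathcal O}(N+R)$ vertices.

For quasi-uniform nodes, let $h_0\le1$ be a power of two comparable to $N^{-1/d}$. We replace $h$ and $g$ by $\max(h,h_0)$ and $\max(g,h_0)$. The inequalities remain valid, and each new cell contains $\mathcal O(1)$ relevant vertices. The first bound of the lemma gives $\tilde{\mathcal O}(N)$ vertices. ∎

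## 6. Special function transforms

Many classical special functions solve a second order equation with rational coefficients. On the blocks of Theorem 3.2, they reduce to kernels covered by Theorem 5.1.

**Theorem 6.1.** Let $V=P_1/P_2$ with nonzero real polynomials $P_i(x,y)$ of degree at most $L$. Let $N$, $\varepsilon$, and the separation of the nodes $x_j,y_k\in[0,1]$ be as in (2.1). Assume $P_2(x,y_k)\ne0$ and $|V(x,y_k)|\le2^L$ for all $x\in[0,1]$ and all $k$. Let $u_k$ be arbitrary complex solutions of
$$u_k''=V(x,y_k)\,u_k,$$
and set
$$\Omega:=\int_0^1\max_k\sqrt{\max(-V(x,y_k),0)}\,\mathrm dx.$$
Then $\tilde{\mathcal O}(N+\Omega)$ operations and $\tilde{\mathcal O}(N)$ evaluations of the $u_k$ and $u_k'$ suffice to compute values $\tilde f_j$ with
$$\Big|\tilde f_j-\sum_ku_k(x_j)\Big|\le\varepsilon\sum_k\big(|u_k(x_j)|+|u_k'(x_j)|\big).$$

*Proof.* We apply Theorem 3.2 to $P_1P_2$ with $K=800L$ and evaluate the single pairs directly. By (2.3), $|V/V_0-1|\le\frac14$ on $20A_\beta\times20B_\beta$, where $V_0$ is the central value.

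We rescale a block to $[0,1]^2$ and keep the names $V$ and $u_k$. Then $|V|$ equals $\omega^2$ at the center, where $\omega:=|A_\beta|\sqrt{|V_0|}\le2^L$. Rescaling does not increase $|u_k'|$, so it suffices to prove the estimate in the new variables. Let $p$ be a sufficiently large constant multiple of $L$.

Suppose first that $\omega\le4p$. By Gronwall's inequality, $u_k$ is bounded on $20U$ by $\mathrm e^{Cp}(|u_k(x)|+|u_k'(x)|)$ for every $x\in U$. By (2.2), it suffices to interpolate $\sum_{k\in Y_\beta}u_k$ at $\mathcal O(p)$ Chebyshev nodes. This costs $\tilde{\mathcal O}(N_\beta)$ operations.

Now let $\omega>4p$. We use the classical Liouville–Green expansion [20],
$$r^\pm:=\sum_{i=0}^pr_i,\qquad r_0:=\pm\sqrt V,\qquad2r_0r_i:=-r_{i-1}'-\sum_{l=1}^{i-1}r_lr_{i-l}.$$
Primes denote $\partial_x$. On the real block, $\sqrt V$ is chosen positive or purely imaginary.

Let $b_i$ be the maximum of $\omega^{i-1}|r_i|$ on $(19-i/p)U\times20U$. Cauchy's estimate gives $b_1\le1$ and
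$$b_i\le pb_{i-1}+\sum_{l=1}^{i-1}b_lb_{i-l}\qquad\text{for }2\le i\le p.$$
By induction, $b_i\le(2p)^{i-1}$, and hence $|r_i|\le2^{1-i}$ for $i\ge1$. Thus $r=r^\pm$ satisfies $|r-r_0|\le2$. On the real block, its residual is
$$|r'+r^2-V|=\Big|r_p'+\sum_{l,l'\le p<l+l'}r_lr_{l'}\Big|\le\varepsilon':=4p^22^{-p}.$$

Fix $y=y_k$ and write $u=u_k$. Let $\hat r^\pm$ solve $\hat r'+\hat r^2=V$ with $\hat r^+(0)=r^+(0)$ and $\hat r^-(1)=r^-(1)$. In the direction of integration, the modulus of $e:=\hat r-r$ grows at a rate of at most $4|e|+|e|^2+\varepsilon'$. So these solutions exist on $[0,1]$, and $|e|\le C\varepsilon'$.

We have $u=u^++u^-$ with
$$u^\pm:=\pm\frac{u'-\hat r^\mp u}{\hat r^+-\hat r^-},\qquad(u^\pm)'=\hat r^\pm u^\pm.$$
Moreover, $|u^+|+|u^-|$ is comparable to $|u|+|u'|/\omega$.

Let $\alpha_k^+$ and $\alpha_k^-$ be the values of $u^+(1)$ and $u^-(0)$ computed from this formula with $r^\pm$ in place of $\hat r^\pm$. Then
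$$|\alpha_k^+-u^+(1)|\le C\varepsilon'\big(|u^+(1)|+|u^-(1)|\big).$$
Since $\operatorname{Re}(\hat r^+-\hat r^-)\ge-5$, we have $|u^-(1)\exp\int_1^x\hat r^+|\le C|u^-(x)|$. The symmetric estimates hold for $\alpha_k^-$. Together they give
$$\Big|u_k(x)-\alpha_k^+\exp\!\int_1^xr^+(t,y_k)\,\mathrm dt-\alpha_k^-\exp\!\int_0^xr^-(t,y_k)\,\mathrm dt\Big|\le C\varepsilon'\big(|u_k(x)|+|u_k'(x)|\big).$$
Both exponential terms are bounded by $C(|u_k(x)|+|u_k'(x)|)$.

Finally, we replace $r^\pm$ by their Taylor polynomials of degree $\mathcal O(L)$ at the center. Power series arithmetic yields these in $\tilde{\mathcal O}(1)$ operations, and their error is at most $\varepsilon'$. We obtain two kernels with polynomial phases and $|m|\le C\omega$. Both are real if $V_0>0$. By Theorem 5.1, the block costs $\tilde{\mathcal O}(N_\beta)$ if $V_0>0$ and $\tilde{\mathcal O}(N_\beta+\omega)$ if $V_0<0$.

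In the latter case, $\omega$ is at most twice the part of the integral $\Omega$ over $A_\beta$. Property 2 of Theorem 3.2 completes the proof. ∎

**Example 6.2.** The quantity $\Omega$ is invariant under affine changes of variable. Hence the theorem applies to the following families, with degrees $k\le N$, frequencies $0<y\le R$, and a common real order $\nu\ge0$. We assume $R,\nu\le2^L$ and use a constant multiple of $L$ in the theorem.

| Functions | Interval | $V$ | $\Omega$ |
|---|---|---|---|
| $\sqrt x\,J_\nu(yx)$ | $[2^{-L},1]$ | $\frac{\nu^2-1/4}{x^2}-y^2$ | $\mathcal O(R+L)$ |
| $\mathrm e^{-x^2/2}H_k(x)$ | $[-2^L,2^L]$ | $x^2-2k-1$ | $\mathcal O(N)$ |
| $\sqrt{1-x^2}\,P_k^\nu(x)$ | $[-1+2^{-L},\,1-2^{-L}]$ | $\frac{\nu^2-1}{(1-x^2)^2}-\frac{k(k+1)}{1-x^2}$ | $\mathcal O(N+L)$ |

The order enters only logarithmically. The error estimate holds at turning points and also where the functions are exponentially small.

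## 7. Summary

We combined a partition adapted to an algebraic curve with a butterfly scheme that finds and removes its negligible interactions. Under the size conditions (2.1), this gives componentwise accurate transforms for all kernels of algebraic type. Up to powers of $L$, the cost is $N+\iint|\operatorname{Im}\Phi_{xy}|$ on the unit interval and $N+\sup|\Phi_{xy}|$ in the complex unit square. The method also covers sums of solutions of $u''=Vu$ with real rational $V$.

In several variables, our result needs an analytic phase with nondegenerate real part, and for $d\ge3$ it needs quasi-uniform nodes. General algebraic singularities present a different difficulty there. Already for $x,y\in\mathbb R^2$, summing the indicator function of $\{x\cdot y=1\}$ counts point–line incidences.

## References

[1] B. K. Alpert and V. Rokhlin. A fast algorithm for the evaluation of Legendre expansions. *SIAM J. Sci. Statist. Comput.*, 12, 1991.

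[2] F. Andersson. Algorithms for unequally spaced fast Laplace transforms. *Appl. Comput. Harmon. Anal.*, 35, 2013.

[3] P. G. Beckman and M. O'Neil. A nonuniform fast Hankel transform. Preprint, 2024.

[4] G. Binyamini and D. Novikov. Complex cellular structures. *Ann. of Math.*, 190, 2019.

[5] S. Börm, C. Börst, and J. M. Melenk. An analysis of a butterfly algorithm. *Comput. Math. Appl.*, 74, 2017.

[6] J. Bremer and H. Yang. Fast algorithms for Jacobi expansions via nonoscillatory phase functions. *IMA J. Numer. Anal.*, 40, 2020.

[7] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42, 1995.

[8] E. Candès, L. Demanet, and L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 7, 2009.

[9] B. Elbel and G. Steidl. Fast Fourier transform for nonequispaced data. In *Approximation Theory IX*. Vanderbilt University Press, 1998.

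[10] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

[11] S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

[12] W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices, Part I. *Computing*, 62, 1999.

[13] P. Henrici. *Applied and Computational Complex Analysis*, Vol. 1. Wiley, 1974.

[14] Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

[15] R. Imbach and G. Moroz. Fast evaluation and root finding for polynomials with floating-point coefficients. arXiv:2302.06244, 2023.

[16] S. Kunis and I. Melzer. Fast evaluation of real and complex exponential sums. arXiv:1606.03255, 2016.

[17] R. J. McCann, B. Pass, and M. Warren. Rectifiability of optimal transportation plans. *Canad. J. Math.*, 64, 2012.

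[18] E. Michielssen and A. Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas and Propagation*, 44, 1996.

[19] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[20] F. W. J. Olver. *Asymptotics and Special Functions*. Academic Press, 1974.

[21] M. O'Neil, F. Woolfe, and V. Rokhlin. An algorithm for the rapid evaluation of special function transforms. *Appl. Comput. Harmon. Anal.*, 28, 2010.

[22] V. Rokhlin. A fast algorithm for the discrete Laplace transformation. *J. Complexity*, 4, 1988.

[23] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM J. Sci. Comput.*, 41, 2019.

[24] A. Townsend, M. Webb, and S. Olver. Fast polynomial transforms based on Toeplitz and Hankel matrices. *Math. Comp.*, 87, 2018.

[25] M. Tygert. Recurrence relations and fast algorithms. *Appl. Comput. Harmon. Anal.*, 28, 2010.
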